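# A note on error bars for the equi-energy sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrieu, Jasra, Doucet & Del Moral [*Stoch. Anal. Appl.* **26** (2008) 298–312] proved a strong law for the equi-energy sampler with one feeding chain, in selection/mutation form. We determine how far such a result can be improved to an error bar computed from the run. We treat bounded functions, kernels with a one-step minorization, and energy rings whose probabilities are bounded below. The asymptotic variance is $\sigma^2+2\gamma^2$, where $\sigma^2$ comes from the limiting kernel and $\gamma^2$ from the feeding chain. Let the run have length $n$ and burn-in $N$. Over samplers with $\sigma\le A$ and $\gamma\le B$, for $A,B$ in an explicit range, the minimax mean square error for estimating this variance is
$$(4+o(1))\,A(A^2+4B^2)^{3/2}/\log(n/N)\qquad\text{as } n/N\to\infty .$$
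The lower bound holds even if both chains are observed in full and only the mutation kernel is unknown. If the burn-in is a fixed fraction of the run, no estimator is uniformly consistent. For estimators based on the target chain alone, we also prove a logarithmic obstruction for each finite sampler with positive kernels and $\gamma>0$. In contrast, if the indices of the selected states are recorded and $n\ge 6N$, an explicit estimator has mean square error at most $n^{-1+o(1)}$.

## 1. Introduction

This note concerns the accuracy with which the equi-energy (EE) sampler of Kou et al. (2006) can assess its own Monte Carlo error. In its simplest form the sampler runs a *feeding chain* $\{Z_k\}$ and stores its states. From time $N$ to time $n$ it also runs a *target chain* $\{X_k\}$, which may jump to a stored state whose energy is similar to its own. Section 2 gives the details.

Andrieu et al. (2008) proved a strong law of large numbers (SLLN) for this algorithm. In ordinary Markov chain Monte Carlo (MCMC), an SLLN is followed by a central limit theorem (CLT), and then by an estimate of the asymptotic variance $v$ from the output. CLTs are known for close relatives of the EE sampler, with $v=\sigma^2+2\gamma^2$; see Section 3. We show that the last step can only be carried out at a logarithmic rate, even under strong ergodicity assumptions.

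There are three results, all for one feeding chain, a bounded function and assumptions (A1–3) of Section 4.

* **Theorem 1** gives the minimax risk for estimating $v$ from the paths of both chains, when the mutation kernel is unknown. The risk is of order $1/\log(n/N)$, and we find the exact constant. The corresponding risk for a Markov chain under the same minorization decays polynomially in $n$.
* **Theorem 2** shows that the difficulty is not confined to a worst case. Fix any finite sampler with positive kernels and $\gamma>0$. An estimator which uses the target chain alone, and is consistent for nearby feeding kernels, underestimates $v$ by a small amount $\delta$ with probability at least $n^{-C\delta^2}$ for large $n$.
* **Theorem 3** identifies the missing information. If one records which stored state is selected at each step, and $n\ge6N$, the risk falls to $O(n^{-1+\delta})$ for every $\delta>0$.

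## 2. Notation and Algorithm

### 2.1 Notation

Let $\pi_1,\pi_2$ be probability measures on $(E,\mathscr E)$ with $w=d\pi_2/d\pi_1\in(0,\infty)$. The target is $\pi_2$. The energy rings $E_1,\dots,E_d$ form a measurable partition of $E$. For a probability measure $\mu$ and $x\in E_j$, put $\mu_x=\mu(\,\cdot\mid E_j)$ if $\mu(E_j)>0$, and $\mu_x=\delta_x$ otherwise. Throughout, $f$ is measurable with $\|f\|_\infty\le1$, and $f_0=f-\pi_2(f)$.

We write $\|\cdot\|_p$ for the $\mathbb L_p$ norm of a random variable, $\mathbb E^Z$ for expectation given the whole feeding chain, and KL for the Kullback–Leibler divergence. Unless stated otherwise, constants $C$ depend only on the numbers $\theta,\phi$ in (A1–2) and on the exponents involved.

For random variables indexed by a time $k\ge1$, we write $\Upsilon_k\prec r_k$, or $\Upsilon_k=O_\prec(r_k)$, if
$$\|\Upsilon_k\|_p\le C_{p,\delta}\,k^{\delta}r_k\qquad\text{for all }p\ge1,\ \delta>0,$$
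uniformly in any other parameters. By Hölder's inequality such bounds can be multiplied. Since $p$ is arbitrary, they survive taking a maximum over polynomially many variables. They also imply that $\mathbb P(|\Upsilon_k|>k^\delta r_k)$ decays faster than any power of $k$.

### 2.2 Algorithm

Let $K_i$ be a Markov kernel with $\pi_iK_i=\pi_i$, for $i=1,2$. Let $\epsilon\in(0,1]$, $N\ge1$ and $\alpha(x,z)=1\wedge w(z)/w(x)$. The feeding chain has kernel $K_1$ and starts at $Z_0=z_0$. Set $X_N=x_0$ and, for $k>N$, proceed as follows.

1. *Selection.* With probability $\epsilon$, draw $I_k$ uniformly from the indices $i\le k$ for which $Z_i$ is in the ring of $X_{k-1}$. Otherwise, or if there is no such index, set $I_k=\emptyset$.
2. *Exchange.* If $I_k\neq\emptyset$, set $y=Z_{I_k}$ with probability $\alpha(X_{k-1},Z_{I_k})$. In all other cases set $y=X_{k-1}$.
3. *Mutation.* Draw $X_k\sim K_2(y,\cdot)$.

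The estimate of $\pi_2(f)$ is $\bar f=(n-N)^{-1}\sum_{k=N+1}^nf(X_k)$.

Let $S_k=(k+1)^{-1}\sum_{i=0}^k\delta_{Z_i}$. Given the feeding chain, $\{X_k\}$ is a Markov chain with $X_k\sim K_{S_k}(X_{k-1},\cdot)$, where
$$
\begin{aligned}
K_\mu g(x)&=(1-\epsilon)K_2g(x)+\epsilon\int\mu_x(dz)\,Pg(x,z),\\
Pg(x,z)&=K_2g(x)+\alpha(x,z)\,[K_2g(z)-K_2g(x)].
\end{aligned}\tag{1}
$$
The *limiting kernel* $K_*=K_{\pi_1}$ leaves $\pi_2$ invariant.

***Remark 1.*** *This is the form of the sampler studied by Andrieu et al. (2008). In the original form, a selection is not followed by a mutation, so $g$ replaces $K_2g$ in the definition of $Pg$. For $\epsilon<1$, Theorems 2 and 3 and the upper bound in Theorem 1 hold for that form with the same proofs, using the minorization constant $(1-\epsilon)\phi$. The lower bound in Theorem 1 uses the mutation, which conceals the selected state.*

### 2.3 The Asymptotic Variance

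Let $\mathcal Rg=\sum_{u\ge0}[K_*^ug-\pi_2(g)]$ be the solution of the Poisson equation for $K_*$, and put $\hat f=\mathcal Rf$. The asymptotic variance of $f$ under $K_*$ is
$$\sigma^2=\pi_2\big(\hat f^2-(K_*\hat f)^2\big)=\pi_2\big(f_0(2\hat f-f_0)\big).\tag{2}$$
The influence of a stored state $z\in E_j$ is described by
$$H(z)=\frac{\epsilon}{\pi_1(E_j)}\int_{E_j}\pi_2(dx)\,P\hat f(x,z),\qquad G(z)=H(z)-\pi_1(H\mid E_j).\tag{3}$$
Finally, set
$$\gamma^2=\pi_1(G^2)+2\sum_{u\ge1}\pi_1(G\,K_1^uG),\qquad v=\sigma^2+2\gamma^2 .$$
Lemma 5 below implies that $\sqrt n(\bar f-\pi_2(f))$ converges to $\mathcal N(0,v)$ as $n/N\to\infty$, together with all its moments.

## 3. Discussion of the Previous Results

### 3.1 Theorem 4.1 of Andrieu et al. (2008)

That theorem splits the error into two parts. The first is the fluctuation of the target chain around the invariant measures of the kernels $K_{S_k}$, and is bounded in $\mathbb L_p$ at rate $n^{-1/2}$. The second is the error of those invariant measures, and is shown to vanish by means of $U$-statistics.

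The authors stress that the sampler is Markov only conditionally on the feeding chain. It therefore differs from the process of Atchadé & Liu (2006), whose kernels are averaged over that chain. Our results measure a consequence of this distinction. The randomness of the kernels can multiply the asymptotic variance by an arbitrarily large factor, while the information about that factor in the output may grow only like $\log n$.

### 3.2 Central Limit Theorems

For the sampler without rings, the variance $\sigma^2+2\gamma^2$ appears in Atchadé (2010) and Fort et al. (2014). The latter paper notes a gap in the earlier proof and proves the CLT under drift and continuity conditions. Bercu et al. (2009) give a functional CLT for a related class of algorithms.

We need a uniform error bound in the presence of rings, so we prove the required approximation in Section 4.3. Its linearization follows Fort et al. (2014), and we claim no novelty for the form of $v$.

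### 3.3 Variance Estimators and Lower Bounds

Batch means and lag-window estimators are consistent for geometrically ergodic Markov chains (Flegal & Jones 2010). The closest result to our problem is that of Atchadé (2011). It gives polynomial rates for lag-window estimators in adaptive MCMC, when all the kernels have the same invariant measure. The kernels $K_{S_k}$ do not, and Lemma 6 shows that a lag-window estimator then converges to $\sigma^2$ instead of $v$.

Existing lower bounds for interacting samplers concern mixing times (Schmidler & Woodard 2010; Ebbers & Löwe 2019), marginal bias (Atchadé & Wang 2015), or the size of $v$ (Atchadé 2010). We know of no earlier upper or lower bound for the estimation of $v$.

Several of our tools come from elsewhere.

* Variance estimation by logarithmic averaging goes back to Peligrad & Shao (1994).
* The comparison with a Gaussian experiment by coupling is in the spirit of Grama & Nussbaum (1998).
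* The spectral calculation for a signal in white noise follows Gloter & Jacod (2001) and Reiß (2011).
* The change of measure in Theorem 2 is that of Bahadur (1960).
* Ancestor indices are used to estimate variances in particle filters by Chan & Lai (2013) and Lee & Whiteley (2018).

## 4. Variance Estimation Results

### 4.1 Assumptions

Fix $\theta\in(0,1/2]$ and $\phi\in(0,1)$.

**(A1)** (*Ring Probabilities*): $\pi_1(E_j)\ge\theta$ for every $j$.

**(A2)** (*Uniform Ergodicity*): There are probability measures $\nu_1,\nu_2$ such that $K_i(x,\cdot)\ge\phi\nu_i$ for all $x$ and $i=1,2$.

**(A3)** (*State Space*): $E$ is Polish and $\mathscr E$ is its Borel $\sigma$-field.

### 4.2 Discussion of Assumptions

(A2) and (A3) are the assumptions of Andrieu et al. (2008). In place of (A1), they require $S_k(E_j)\ge\theta$ almost surely for all $k\ge N$. That condition implies (A1), but it is incompatible with (A2) when $d\ge2$. Indeed, the feeding chain can remain for any finite time in a ring charged by $\nu_1$.

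By (A2), $K_\mu(x,\cdot)\ge\phi\nu_2$ for every $\mu$. Hence any product of $u$ such kernels contracts total variation by $(1-\phi)^u$, and $\|\mathcal Rg\|_\infty\le2\|g\|_\infty/\phi$. We use (A3) only for conditional distributions and the measurability of suprema.

### 4.3 A Gaussian Approximation

Assume (A1–3) throughout this subsection. We begin with the feeding chain. For $p=2$, the second bound below is covered by Fort et al. (2012).

**Lemma 1.** *For measurable functions $g$ on $E$ and $\Phi$ on $E^2$, bounded by one,*
$$(S_k-\pi_1)(g)\prec k^{-1/2},\qquad (S_k-\pi_1)^{\otimes2}(\Phi)\prec k^{-1}.$$

*Proof.* By the Poisson equation for $K_1$, $(k+1)(S_k-\pi_1)(g)$ is a martingale with bounded increments plus a bounded term. Burkholder's inequality gives the first bound.

For the second, we may centre $\Phi$ in each variable. By symmetry it suffices to show that $\sum_{i<j\le k}\Phi(Z_i,Z_j)\prec k$. Let $\hat\Phi=\sum_{u\ge0}K_1^u\Phi$, with $K_1$ acting on the second variable. This function is bounded and centred in its first variable. Up to $O(k)$, the sum is a martingale whose $j$th increment is
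$$\sum_{i<j}\big[\hat\Phi(Z_i,Z_j)-K_1\hat\Phi(Z_i,Z_{j-1})\big].$$
The $\mathbb L_p$ norm of this increment is at most $2\|\sum_{i<j}\hat\Phi(Z_i,Z_j)\|_p$.

Remove the last $l=\lceil\log^2(k+1)\rceil$ terms of this sum, at a cost $O(l)$. In the remaining terms, replacing $Z_j$ by an independent draw from $\pi_1$ changes the joint law by at most $(1-\phi)^l$ in total variation. The first bound, applied conditionally on that draw, shows that the increment is $O_\prec(k^{1/2})$. Burkholder's inequality completes the proof. ∎

Let $\mathcal U$ be the class of sets $E_j\cap\{w\in I\}$, where $I$ is an interval. This class is relevant because
$$\alpha(x,z)=\int_0^1\mathbb I\{w(z)>u\,w(x)\}\,du.\tag{4}$$

**Lemma 2.** *Let $\nu$ be a probability measure, $\mu$ a random probability measure, and $g$ a random function with $\|g\|_\infty\prec r_k$. Suppose that, uniformly over deterministic $U\in\mathscr E$,*
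$$(\mu-\nu)(U)\prec k^{-1/2},\qquad(\mu-\nu)(g\mathbb I_U)\prec r_kk^{-1/2}.$$
*Then $\sup_{U\in\mathcal U}|(\mu-\nu)(g\mathbb I_U)|\prec r_kk^{-1/2}$.*

*Proof.* Use quantiles to divide $(0,\infty)$ into $O(k)$ cells, each a point or an open interval $I$ with $\nu(w\in I)\le1/k$. There are $O(k^2)$ unions of consecutive cells, so the bound holds for the maximum over these. Any interval differs from such a union by parts of at most two open cells. Each part contributes at most $\|g\|_\infty\max_I(\mu+\nu)(w\in I)\prec r_kk^{-1/2}$, where the maximum is over open cells. ∎

Put $D_k=K_{S_k}-K_*$. Its linearization is $\tilde D_kg(x)=\int\Lambda g(x,z)\,S_k(dz)$, where for $x\in E_j$
$$\Lambda g(x,z)=\frac{\epsilon\,\mathbb I_{E_j}(z)}{\pi_1(E_j)}\Big[Pg(x,z)-\int\pi_{1,x}(dz')\,Pg(x,z')\Big].$$
Note that $\pi_1(\Lambda g(x,\cdot))=0$ and $\pi_2(\tilde D_k\hat f)=S_k(G)$.

**Lemma 3.** *For deterministic $g$ with $\|g\|_\infty\le1$,*
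$$\|D_kg\|_\infty\prec k^{-1/2},\qquad\|(D_k-\tilde D_k)g\|_\infty\prec k^{-1},\qquad\|D_k\mathcal RD_kg\|_\infty\prec k^{-1}.$$

*Proof.* Let $\eta_k=\max_j|1-S_k(E_j)/\pi_1(E_j)|$, so that $\eta_k\prec k^{-1/2}$. On $E_j$ we have $\tilde D_kg=\{S_k(E_j)/\pi_1(E_j)\}D_kg$, even when the ring is empty. Thus every bounded $g$, random or not, satisfies
$$\|(D_k-\tilde D_k)g\|_\infty\le\eta_k\|D_kg\|_\infty\le2\eta_k\|g\|_\infty .\tag{5}$$
By (1) and (4), it also satisfies
$$\|\tilde D_kg\|_\infty\le C\sup_{U\in\mathcal U}\Big\{|(S_k-\pi_1)(\mathbb I_UK_2g)|+\|g\|_\infty|(S_k-\pi_1)(U)|\Big\}.\tag{6}$$
For deterministic $g$, the first two assertions follow from (5), (6) and Lemmas 1 and 2.

Now let $g'=\mathcal R\tilde D_kg$. Then $\|g'\|_\infty\prec k^{-1/2}$, and
$$K_2g'(y)=\int\Phi(y,z)\,(S_k-\pi_1)(dz),\qquad\Phi(\cdot,z)=K_2\mathcal R[\Lambda g(\cdot,z)].$$
The function $\Phi$ is bounded and deterministic, so Lemma 1 gives $(S_k-\pi_1)(\mathbb I_UK_2g')\prec k^{-1}$ for deterministic $U$. Lemma 2 with $r_k=k^{-1/2}$, followed by (6) and (5), gives $\|D_kg'\|_\infty\prec k^{-1}$. The second assertion lets us replace $g'$ by $\mathcal RD_kg$. ∎

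**Lemma 4.** *Suppose that, conditionally on a random element $\mathcal Z$, the process $\{M_k\}_{k\ge k_0}$ is a martingale with $M_{k_0}=0$ and increments bounded by $C$. Suppose its quadratic variation satisfies $[M]_k-s^2(k-k_0)\prec k^{1/2}$, where $0\le s\le C$. Then, on an extended probability space, there is a standard Brownian motion $\beta$, independent of $\mathcal Z$, with*
$$M_k-s(\beta_k-\beta_{k_0})\prec k^{1/4}.$$
*Given $(\mathcal Z,M)$, it can be taken independent of all other variables.*

*Proof.* Apply the Skorokhod embedding for martingales (Hall & Heyde 1980, Theorem A.1) conditionally on $\mathcal Z$. It gives a Brownian motion $\tilde\beta$ and increasing times $\tau_k$ with $M_k=\tilde\beta(\tau_k)$. The increments $\Delta\tau_k$ and $(\Delta M_k)^2$ have the same conditional mean, and $\mathbb E(\Delta\tau_k)^p\le C_p\mathbb E|\Delta M_k|^{2p}$.

Burkholder's inequality gives $\tau_k-[M]_k\prec k^{1/2}$. Hence $|\tau_k-s^2(k-k_0)|\le k^{1/2+\delta}$, outside an event whose probability decays faster than any power of $k$. The Brownian maximal inequality then gives $M_k-\tilde\beta(s^2(k-k_0))\prec k^{1/4}$.

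Rescale $\tilde\beta$ and add an independent piece on $[0,k_0]$; if $s=0$, any independent $\beta$ will do. Attach $\beta$ to the original space by sampling it from its conditional law given $(\mathcal Z,M)$. ∎

Write $\Sigma_k=\sum_{i=N+1}^kf_0(X_i)$.

**Lemma 5.** *There are independent standard Brownian motions $\beta,\beta'$ such that, uniformly in $N$ and $k\ge N$,*
$$\Sigma_k=\Xi_k-\Xi_N+O_\prec(k^{1/4}),\qquad\text{where }\ \Xi_t=\sigma\beta'_t+\gamma\int_0^t\frac{\beta_s}{s}\,ds.$$

*Proof.* All sums are over $N<i\le k$. The Poisson equation gives
$$\Sigma_k=M_k+\sum D_i\hat f(X_{i-1})+O(1),\qquad M_k=\sum\big[\hat f(X_i)-K_{S_i}\hat f(X_{i-1})\big].$$
Given the feeding chain, $M$ is a martingale with bounded increments. By Lemma 3, it follows that $\Sigma_k\prec k^{1/2}$ for every bounded $f$.

Let $g_i=\mathcal RD_i\hat f$. A second use of the Poisson equation gives
$$
\begin{aligned}
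D_i\hat f(X_{i-1})-\pi_2(D_i\hat f)={}&[g_i(X_{i-1})-g_i(X_i)]\\
&+[g_i(X_i)-K_{S_i}g_i(X_{i-1})]+D_ig_i(X_{i-1}).
\end{aligned}
$$
We claim that each of the three terms has sum $O_\prec(1)$. The first telescopes, up to errors bounded by
$$\|g_{i+1}-g_i\|_\infty\le \frac{C}{1+(i+1)\min_jS_i(E_j)}\prec i^{-1}.$$
The second is a martingale increment given the feeding chain, of size $O_\prec(i^{-1/2})$. The third is $O_\prec(i^{-1})$ by Lemma 3. The same lemma gives $\pi_2(D_i\hat f)=S_i(G)+O_\prec(i^{-1})$. Therefore
$$\Sigma_k=M_k+\sum S_i(G)+O_\prec(1).\tag{7}$$

The process $(k+1)S_k(G)$ is within $O(1)$ of a martingale with bounded increments. By Lemma 1 and Burkholder's inequality, the quadratic variation of this martingale is $\gamma^2k+O_\prec(k^{1/2})$. Lemma 4 gives $\beta$ with $S_i(G)=\gamma\beta_i/i+O_\prec(i^{-3/4})$. The sum in (7) is therefore $\gamma\int_N^k\beta_s\,ds/s+O_\prec(k^{1/4})$.

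Given the feeding chain and $\beta$, the process $M$ is still a martingale. By Burkholder's inequality and Lemma 3,
$$[M]_k=\sum\big[K_*(\hat f^2)-(K_*\hat f)^2\big](X_{i-1})+O_\prec(k^{1/2}).$$
The bound $\Sigma_k\prec k^{1/2}$, applied to the function in brackets, shows that this is $\sigma^2(k-N)+O_\prec(k^{1/2})$. Lemma 4 with $\mathcal Z=(\{Z_k\},\beta)$ supplies $\beta'$. ∎

We next estimate $\sigma^2$. Suppose that $n\ge6N$, and put $m=\lfloor n/6\rfloor$ and $L=\lceil\log^2n\rceil$. We assume $2L\le m$; for the finitely many other values of $n$, set the estimators to zero. Define the lag-window estimator
$$\hat\sigma^2=\frac1m\sum_{k=2m+1}^{3m}(f(X_k)-\bar f)\big[2F_k-(f(X_k)-\bar f)\big],\qquad F_k=\sum_{u=0}^{L-1}(f(X_{k+u})-\bar f).$$

**Lemma 6.** *For every $\delta>0$, $\|\hat\sigma^2-\sigma^2\|_2\le C_\delta n^{-1/2+\delta}$.*

*Proof.* Here $\prec$ refers to the index $n$. Since $\bar f-\pi_2(f)\prec n^{-1/2}$, we may replace $\bar f$ by $\pi_2(f)$. After this replacement, let $\hat f_k(y)=\mathbb E^Z[F_k\mid X_k=y]$. Let $\mu_k$ be the law of $X_k$ given the feeding chain. We have
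$$K_{S_{k+1}}\cdots K_{S_{k+u}}-K_*^u=\sum_{i=1}^uK_{S_{k+1}}\cdots K_{S_{k+i-1}}D_{k+i}K_*^{u-i}.$$
Apply this for $u\le L$, together with Lemma 3 and the minorization. For $2m\le k\le5m$ and deterministic $g$ bounded by one, we obtain
$$\|\hat f_k-\hat f\|_\infty\prec n^{-1/2},\qquad(\mu_k-\pi_2)(g)\prec n^{-1/2}.\tag{8}$$
By (2), it follows that $\mathbb E^Z\hat\sigma^2=\sigma^2+O_\prec(n^{-1/2})$.

If $Y_k$ is a function of $(I_k,X_k,\dots,X_{k+L-1})$, the minorization also gives
$$\operatorname{Var}^Z\Big(\sum_{k\le n}Y_k\Big)\le4L\sum_k\mathbb E^ZY_k^2+Cn^2(1-\phi)^L\max_k\|Y_k\|_\infty^2 .\tag{9}$$
To see this, separate the pairs of indices at distance less than $2L$ from the others. Hence $\operatorname{Var}^Z(\hat\sigma^2)\le CL^3/n$. ∎

### 4.4 The Minimax Risk

Fix $\epsilon,\theta,\phi$, and numbers $A,B$ with
$$0<A\le1,\qquad0<B\le A\,\epsilon(1-\phi)/\sqrt\theta.\tag{10}$$
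Any ratio $B/A$ is allowed if $\theta$ is small enough. Let $\mathcal M$ be the class of samplers, starting points and functions $f$ which satisfy (A1–3), $\sigma\le A$ and $\gamma\le B$.

An *output estimator* $\hat v$ is a measurable function of $Z_0,\dots,Z_n$ and $X_N,\dots,X_n$. It may depend on every ingredient of the problem except $K_2$. Define
$$\mathsf R(n,N)=\inf_{\hat v}\ \sup_{\mathcal M}\ \mathbb E(\hat v-v)^2 .$$
In this subsection, constants may also depend on $\epsilon,A,B$. We write
$$T=\log(n/N),\qquad b_0=B/A,\qquad\kappa=(1/4+b_0^2)^{1/2}.$$

#### 4.4.1 Strategy of the Proof

At time $k$ the stored sample shifts the mean of the output by an amount of order $k^{-1/2}$. This shift changes appreciably only when $k$ is multiplied by a constant. In logarithmic time it is an Ornstein–Uhlenbeck (OU) process, observed in white noise over a period $T$.

For the lower bound, we construct samplers in which the influence of each stored state is a hidden sign. Observing the feeding chain then reveals nothing about those signs. We show that the output can be simulated from the noisy OU process, and compute the Fisher information of that process. For the upper bound, we filter the partial sums in logarithmic time and average their squares.

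#### 4.4.2 Main Result

**Theorem 1.** *Assume (10). There is $c>0$ such that, for all $n>N\ge1$,*
$$\mathsf R(n,N)\ge\frac{c}{1+\log(n/N)}.\tag{11}$$
*Moreover, along any sequence with $n/N\to\infty$,*
$$\log(n/N)\,\mathsf R(n,N)\longrightarrow4A\,(A^2+4B^2)^{3/2}.\tag{12}$$
*The lower bounds already hold for finite state spaces with two rings and independent feeding samples. The limit is attained by the estimator (15), which uses only $n$, $N$, $B/A$ and the values $f(X_k)$.*

*Proof.* The constant in (12) equals $32A^4\kappa^3$.

**Step 1: the samplers.** For an integer $Q\ge2$, let
$$E=\{1,2\}\times\{\pm1\}\times\{\pm1\}\times\{1,\dots,Q\}.$$
Write $x=(j,s,t,u)$, where $j$ is the ring of $x$. Under both $\pi_1$ and $\pi_2$ the coordinates are independent, and $s,t,u$ are uniform. Set $\pi_1(E_1)=\theta$ and $\pi_2(E_1)=1-1/Q$. Then $w$ is constant on each ring, so every exchange is accepted.

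For $\chi\in\{\pm1\}^Q$, give $x$ the label $\ell(x)=t\,\chi(u)\,\mathbb I\{j=1\}$. For $b\in(0,b_0]$, put $a=b\sqrt\theta/\epsilon$, so that $a\le1-\phi$ by (10). Define
$$K_1(x,y)=\pi_1(y),\qquad K_2(x,y)=\pi_2(y)\,[1+a\,\ell(x)s(y)],\qquad f=As.$$
Fix $z_0\in E_2$ and $x_0\in E_1$. The kernels have the required invariant measures, and (A1–3) hold.

We have $K_2s=a\ell$, $K_2\ell=0$ and $K_*=(1-\epsilon)K_2+\epsilon\pi_2$. It follows that
$$\hat f=A[s+(1-\epsilon)a\ell],\qquad G=\epsilon Aa(1-1/Q)\,\ell/\theta .$$
Thus $\sigma=A$ and $\gamma=Ab(1-1/Q)$, and the sampler belongs to $\mathcal M$. As $Q\to\infty$, its asymptotic variance tends to
$$v(b)=A^2(1+2b^2).$$

Put the uniform prior on $\chi$. Outside an event of probability $O(n^2/Q)$, the states $Z_1,\dots,Z_n,X_N,\dots,X_n$ have distinct $u$-coordinates and every $X_k$ lies in $E_1$. Up to this error in total variation, we may therefore give every visited state its own independent sign $\chi$, and keep the target chain in $E_1$. The signs of the labels are then independent of the observed $t$-coordinates. The label of $X_{k-1}$ affects only the $k$th step, so it can be averaged out.

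To describe what remains, set
$$\zeta_i=\ell(Z_i)/\sqrt\theta,\qquad W_k=\sum_{i=1}^k\zeta_i,\qquad R_k=\sum_{i=1}^k\zeta_i^2,\qquad\xi_k=s(X_k).$$
The $\zeta_i$ are i.i.d., symmetric and bounded, with variance one. Given all of them, the signs $\xi_k$ are independent, with
$$\mathbb E[\xi_k\mid\zeta]=b\,W_k/R_k\in[-(1-\phi),1-\phi],\qquad 0/0:=0.\tag{13}$$
The output consists of $(\zeta_i^2)_{i\le n}$ and $(\xi_k)_{N<k\le n}$, together with independent noise whose law does not involve $b$. Call this the *reduced experiment*.

Estimators may be truncated to $[0,A^2+2B^2]$. Letting $Q\to\infty$ with $n$ fixed shows that $\mathsf R(n,N)$ is at least the Bayes risk for $v(b)$ in the reduced experiment, under any prior on $(0,b_0]$.

**Step 2: proof of (11).** Since $\theta R_k$ is binomial with parameters $k$ and $\theta$,
$$\mathbb E(W_k/R_k)^2=\mathbb E[R_k^{-1};R_k>0]\le2/(k+1).$$
The KL divergence between signs with means $q$ and $q'$ is at most $(q-q')^2/(1-q'^2)$. Hence, even when the $\zeta_i$ are revealed, the laws of the data up to time $k$ under $b$ and $b'$ satisfy
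$$\mathrm{KL}\le2\phi^{-1}(b-b')^2\log(k/N).\tag{14}$$
Take $b=b_0$ and $b'=b_0-c_1(1+T)^{-1/2}$, with $c_1>0$ small. By Pinsker's inequality, the two laws are within $1/2$ in total variation. The Bayes risk for the uniform prior on these two points is then at least $(v(b)-v(b'))^2/8$. This proves (11).

**Step 3: a Gaussian experiment.** Now let $T\to\infty$. Fix $\rho>0$, put $h=\rho T^{-1/2}$, and restrict $b$ to $[b_0-h,b_0]$. Set $n_0=\lceil NT\rceil$. Then $n_0\to\infty$, and $T'=\log(n/n_0)$ satisfies $T'/T\to1$.

Let $\mathcal Z$ consist of $\zeta_1,\dots,\zeta_{n_0}$ and all the $\zeta_i^2$. Apply Lemma 4 to $W_k-W_{n_0}$. It gives a Brownian motion $\{\beta_t\}_{t\ge n_0}$ started at $W_{n_0}$, with increments independent of $\mathcal Z$, such that $W_k-\beta_k\prec k^{1/4}$. Note that $\mathbb E\beta_t^2=t$ and $\|\beta_t\|_p\le C_p\sqrt t$.

In the *Gaussian experiment* one observes $\mathcal Z$, $\beta_n$ and the increments
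$$dY_t=b\,\frac{\beta_t}{t}\,dt+d\beta'_t,\qquad n_0\le t\le n,$$
where $\beta'$ is an independent Brownian motion. We claim that the reduced experiment can be simulated from this one, without knowing $b$, with total variation error $o(1)$ uniformly in $b$.

For $k\le n_0$, draw $\xi_k$ according to (13) with $b_0$ in place of $b$. Divide $(n_0,n]$ into consecutive blocks $(k,k+l]$, with $l=\lfloor k^{1/3}\rfloor\wedge(n-k)$. By Lemma 4, for each $l$ there is a coupling of a standard normal variable $\mathsf g$ with independent fair signs $\xi'_1,\dots,\xi'_l$ such that
$$\Big\|\sqrt l\,\mathsf g-\sum_i\xi'_i\Big\|_2\le Cl^{3/8}.$$
Draw the signs of the block from the conditional law of $\xi'$ given $\mathsf g=(Y_{k+l}-Y_k)/\sqrt l$.

To verify the claim, condition on $(\zeta,\beta)$. The early signs and the different blocks are then independent. By (14), the early signs contribute an expected KL divergence of order $h^2\log T=o(1)$.

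For the block starting at $k$, put $q=b\beta_k/k$. Markov's inequality with sixth moments gives $\mathbb P(l|q|>1/2)\le C/k$. When $l|q|\le1/2$, we pass from the simulated law of the block to its true law in three stages.

(a) Replace the drift of $Y$ on the block by the constant $q$. Since $\mathbb E(\beta_t/t-\beta_k/k)^2=1/k-1/t$, the expected KL divergence is $O(k^{-4/3})$.

(b) Replace the resulting signs by independent signs with mean $q$. Relative to fair signs, the two densities are
$$p_1=\mathbb E\big[e^{q\sqrt l\,\mathsf g-lq^2/2}\,\big|\,\xi'\big],\qquad p_2=\prod_i(1+q\xi'_i)\ge\tfrac12 .$$
Under the coupling, the exponential is within $lq^2$ of $1+q\sqrt l\,\mathsf g$ in $\mathbb L_2$. Likewise, $p_2$ is within $lq^2$ of $1+q\sum_i\xi'_i$. Indeed, both squared distances are at most $e^{lq^2}-1-lq^2$. Therefore
$$\mathrm{KL}\le\mathbb E\frac{(p_1-p_2)^2}{p_2}\le C\,(l^2q^4+l^{3/4}q^2).$$
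Averaging over $q$ gives $O(k^{-3/4})$.

(c) Replace the mean $q$ of the sign at time $i$ by $bW_i/R_i$. We have $W_i-\beta_i\prec i^{1/4}$ and $R_i-i\prec i^{1/2}$, and $W_i/R_i$ is bounded. Hence $W_i/R_i-\beta_k/k\prec k^{-3/4}$ throughout the block. The expected KL divergence is $O(k^{-1})$.

The sum of $k^{-3/4}$ over the left endpoints of the blocks is $O(n_0^{-1/12})$. We add the divergences over the blocks at each stage and apply the inequalities of Pinsker and Jensen. Together with a union bound for the events $\{l|q|>1/2\}$, this proves the claim.

An estimator may be truncated to $[v(b_0-h),v(b_0)]$, after which its loss is $O(h^2)$. The Bayes risk in the reduced experiment is therefore at least that in the Gaussian experiment, minus $o(1/T)$.

**Step 4: the Fisher information.** Put $t=n_0e^u$ and $V_u=\beta_t/\sqrt t$ for $0\le u\le T'$. Then $V$ is an OU process with drift $-V/2$ and unit diffusion coefficient. Dividing $dY_t$ by $\sqrt t$ shows that we observe $bV$ in standard white noise on $[0,T']$.

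Condition on $\mathcal Z$ and $\beta_n$, whose law does not involve $b$. Then $V$ is an OU bridge. Its mean is
$$\bar V_u=\frac{V_0\sinh((T'-u)/2)+V_{T'}\sinh(u/2)}{\sinh(T'/2)},$$
so $\mathbb E\int_0^{T'}\bar V_u^2\,du\le4$. Its covariance operator is the inverse of $\frac14-\frac{d^2}{du^2}$ with Dirichlet boundary conditions. This operator is diagonal in the sine basis, with eigenvalues
$$\lambda_j=\big\{\tfrac14+(\pi j/T')^2\big\}^{-1},\qquad j\ge1.$$

In the orthonormal sine basis, the observation thus consists of independent variables with laws $\mathcal N(b\bar V^{(j)},1+b^2\lambda_j)$, where $\bar V^{(j)}$ are the coefficients of $\bar V$. Any finite number of them has Fisher information at most
$$\mathbb E\sum_j(\bar V^{(j)})^2+\sum_{j\ge1}\frac{2b^2}{\{b^2+\frac14+(\pi j/T')^2\}^2}\le 4+\frac{b^2T'}{2(b^2+\frac14)^{3/2}}=:\mathcal I(b).$$
Here the second sum has been bounded by an integral.

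Give $b$ the prior density $(2/h)\sin^2(\pi(b_0-b)/h)$ on $[b_0-h,b_0]$. Its Fisher information is $4\pi^2/h^2$. The van Trees inequality (Gill & Levit 1995) bounds the Bayes risk below by
$$\frac{(\mathbb E\,v'(b))^2}{\mathbb E\,\mathcal I(b)+4\pi^2/h^2}.$$
This bound passes from finitely many coefficients to all of them, by martingale convergence of the posterior means. Since $v'(b)=4A^2b$, we conclude that
$$\liminf\,T\,\mathsf R(n,N)\ge\frac{16A^4b_0^2}{b_0^2/(2\kappa^3)+4\pi^2/\rho^2}.$$
Letting $\rho\to\infty$ gives the lower bound $32A^4\kappa^3$.

**Step 5: the upper bound.** Consider any member of $\mathcal M$. With $t=Ne^u$, define
$$\hat U_u=t^{-1/2}\sum_{N<i\le t}(f(X_i)-\bar f)\quad\text{for }0\le u\le T,$$
and $\hat U_u=0$ otherwise. Introduce the filter
$$\mathcal FU_u=U_u-\frac{b_0^2}{2\kappa}\int_{\mathbb R}e^{-\kappa|u-u'|}\,U_{u'}\,du' .$$
The estimator is
$$\hat v=\frac{8\kappa^3}{T}\int_0^T(\mathcal F\hat U_u)^2\,du-2b_0^2\,\hat\sigma^2.\tag{15}$$

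Let $U_u=\Xi_t/\sqrt t$ for $u\in\mathbb R$, with $\Xi$ as in Lemma 5. That lemma gives $\|\Sigma_n\|_4\le C\sqrt n$ and, for $0\le u\le T$,
$$\|\hat U_u-U_u\|_4\le C\big(t^{-1/8}+\sqrt{N/t}+\sqrt{t/n}\big)\le C\big(e^{-u/8}+e^{-(T-u)/8}\big).$$
The last bound also holds outside $[0,T]$, since $\|U_u\|_4\le C$. It is preserved by $\mathcal F$, up to a constant, because $\kappa\ge1/2$. Replacing $\hat U$ by $U$ in (15) therefore causes an error $O(1/T)$ in $\mathbb L_2$. By Lemma 6, the same is true of replacing $\hat\sigma^2$ by $\sigma^2$.

We normalize spectral densities so that the variance is $(2\pi)^{-1}$ times their integral. In the variable $u$, the processes $\beta_t/\sqrt t$ and $\beta'_t/\sqrt t$ are stationary with spectral density $(\frac14+\omega^2)^{-1}$. The integral in $\Xi$ acts as a filter with transfer function $(\frac12+i\omega)^{-1}$. The transfer function of $\mathcal F$ is $(\frac14+\omega^2)/(\kappa^2+\omega^2)$. Hence $\mathcal FU$ is a centred stationary Gaussian process with spectral density
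$$\psi(\omega)=\frac{\sigma^2(\frac14+\omega^2)+\gamma^2}{(\kappa^2+\omega^2)^2}\le\frac{A^2}{\kappa^2+\omega^2}.$$
The inequality uses $\sigma\le A$ and $\gamma\le b_0A$.

We have
$$\frac1{2\pi}\int\frac{d\omega}{\kappa^2+\omega^2}=\frac1{2\kappa},\qquad\frac1{2\pi}\int\frac{d\omega}{(\kappa^2+\omega^2)^2}=\frac1{4\kappa^3}.$$
These give $8\kappa^3\,\mathbb E(\mathcal FU_0)^2=v+2b_0^2\sigma^2$. So, after the two replacements, (15) is unbiased. For centred jointly Gaussian variables, the covariance of the squares is twice the squared covariance. By Parseval's identity, the variance of (15) after the replacements is therefore at most
$$64\kappa^6\cdot\frac2T\cdot\frac1{2\pi}\int\psi(\omega)^2\,d\omega\le\frac{32A^4\kappa^3}{T}.$$
Thus $\|\hat v-v\|_2\le(32A^4\kappa^3/T)^{1/2}+C/T$, uniformly over $\mathcal M$. ∎

***Remark 2.*** *When $A=B$, the leading term of (12) gives a root mean square error of about $2.2/\sqrt{\log(n/N)}$, relative to the largest variance $3A^2$ in the class. This is close to one half when $n/N=10^9$.*

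*If instead $n\to\infty$ with $n/N\to\lambda\in(1,\infty)$, then (11) rules out uniform consistency. In that regime, Lemma 5 shows that the variance of $\sqrt{n-N}\,\bar f$ tends to*
$$\sigma^2+2\gamma^2\Big(1-\frac{\log\lambda}{\lambda-1}\Big).$$
*The two alternatives in Step 2 have the same $\sigma$ and different $\gamma$. So this variance has no uniformly consistent output estimator either.*

### 4.5 A Lower Bound for a Fixed Sampler

The mutation kernels in Step 1 are not reversible, and their state space grows with $n$. For estimators which use only the target chain, neither feature is needed.

Let $K_1^h=(1+h)K_1-h\,\mathrm{Id}$. When this is a Markov kernel it leaves $\pi_1$ invariant, and it is reversible if $K_1$ is.

**Theorem 2.** *Suppose that $E$ is finite, that $K_1$ and $K_2$ have positive entries, and that $\gamma>0$. Fix $N$. There are $C,\delta_0>0$, depending only on the sampler and $f$, with the following property.*

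*Let $\hat v_n$ be functions of $X_N,\dots,X_n$. Suppose that they converge in probability to the asymptotic variance whenever the feeding kernel is a matrix $K_1^h$, $h\ge0$, with positive entries. Then, for the original sampler and every $\delta\in(0,\delta_0)$,*
$$\mathbb P(\hat v_n<v-\delta)\ge n^{-C\delta^2}\qquad\text{for all sufficiently large }n.$$

*Proof.* Constants in this proof depend on the sampler and $f$. Let $\Gamma_h(g)$ be the asymptotic variance of $g$ under $K_1^h$. Since $\mathrm{Id}-K_1^h=(1+h)(\mathrm{Id}-K_1)$,
$$\Gamma_h(g)=\frac{\Gamma_0(g)-h\operatorname{Var}_{\pi_1}(g)}{1+h}.$$
Neither $\sigma$ nor $G$ depends on the feeding kernel. For $h\le1$, the perturbed sampler therefore has asymptotic variance at most $v-h\gamma^2$. Take $h=2\delta/\gamma^2$, with $\delta$ small. The event $\mathcal A_n=\{\hat v_n<v-\delta\}$ then has probability tending to one under the perturbed sampler.

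Regard $\Gamma_h$ as a matrix on the subspace of zero-sum vectors in $\mathbb R^E$. Since $K_1$ has positive entries, $\Gamma_0(g)>0$ for every non-constant $g$. Thus $\Gamma_0$ is positive definite on that subspace, and $\|\Gamma_h^{1/2}-\Gamma_0^{1/2}\|\le Ch$ for small $h$.

We use the following case of Theorem 4 of Kuelbs & Philipp (1980). Consider a bounded, centred, stationary sequence of random vectors with geometric strong mixing. Its partial sums can be approximated by a Brownian motion with the limiting covariance, with almost sure error $O(k^{1/2-\lambda})$ for some $\lambda>0$.

This applies to both feeding chains, since each can be coupled to agree eventually with a stationary copy. Sample both chains from their conditional laws given one standard Brownian motion $\boldsymbol\beta$ on the zero-sum subspace. Their empirical measures then satisfy
$$|S^h_k-S_k|\le Ch\,|\boldsymbol\beta_k|/k+O(k^{-1/2-\lambda})\qquad\text{almost surely.}$$

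Let $\mathbb Q^h$ and $\mathbb Q$ be the laws of the two target chains up to time $n$, given the feeding chains. The entries of $K_\mu$ are bounded below uniformly in $\mu$, and they are Lipschitz in $\mu$ near $\pi_1$. The chain rule for KL gives
$$\mathrm{KL}(\mathbb Q^h\,\|\,\mathbb Q)\le Ch^2\sum_{k=1}^n\frac{|\boldsymbol\beta_k|^2}{k^2}+\Upsilon,$$
where $\Upsilon$ is almost surely finite and does not depend on $n$. By Markov's inequality, for large $n$ the divergence is at most $C'h^2\log n$ with probability at least $3/4$. Also, $\mathbb Q^h(\mathcal A_n)\ge1/2$ with probability at least $3/4$.

On the intersection of these two events, the inequality
$$\mathrm{KL}(\mathbb Q^h\,\|\,\mathbb Q)\ge\mathbb Q^h(\mathcal A_n)\log\frac1{\mathbb Q(\mathcal A_n)}-\log2$$
gives $\mathbb Q(\mathcal A_n)\ge\frac14n^{-2C'h^2}$. Hence $\mathbb P(\mathcal A_n)\ge\frac18n^{-2C'h^2}$, which is at least $n^{-3C'h^2}$ for large $n$. ∎

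### 4.6 Recording the Selected Indices

The estimators considered so far do not see the indices $I_k$. With these indices, one can compare two separate uses of the same stored state, and so estimate its influence.

Keep the notation $m,L,F_k$ of Lemma 6. For $1\le i\le m$, put
$$\hat H_i=\sum_{k=2m+1}^{3m}\frac{k+1}{m}\,\mathbb I\{I_k=i\}\,F_k,\qquad\hat H'_i=\sum_{k=4m+1}^{5m}\frac{k+1}{m}\,\mathbb I\{I_k=i\}\,F_k .$$
Group the indices $1,\dots,m$ by the ring of $Z_i$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ which subtracts from each coordinate the average over its group. Define
$$\hat\gamma^2=\frac1m\sum_{|i-i'|\le L}(\Pi\hat H)_i\,(\Pi\hat H')_{i'} .$$

**Theorem 3.** *Assume (A1–3) and $n\ge6N$. For every $\delta>0$,*
$$\mathbb E(\hat\sigma^2+2\hat\gamma^2-v)^2\le C\,n^{-1+\delta},$$
*where $C$ depends only on $\delta,\theta,\phi$.*

*Proof.* By Lemma 6 it suffices to treat $\hat\gamma^2$. Write $\hat\gamma^2=m^{-1}\hat H^{\top}\mathsf B\hat H'$. The matrix $\mathsf B$ depends only on the feeding chain and has operator norm at most $2L+1$.

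All quantities are bounded by a power of $n$. By Lemma 1, we may therefore work on the event that $S_k(E_j)\ge\theta/2$ for all $j$ and all $m\le k\le n$. On this event, each step after time $m$ selects any given index with conditional probability at most $C/n$. The number of selections of that index is thus $O_\prec(1)$.

It follows that the coordinates of $\hat H$ and $\hat H'$ are $O_\prec(1)$. Replacing $\bar f$ by $\pi_2(f)$ changes each coordinate, and hence $\hat\gamma^2$, by $O_\prec(n^{-1/2})$. We make this replacement.

Let $\bar H=\mathbb E^Z\hat H$ and $\bar H'=\mathbb E^Z\hat H'$. For $Z_i\in E_j$,
$$\bar H_i=\frac1m\sum_{k=2m+1}^{3m}\frac{\epsilon}{S_k(E_j)}\int_{E_j}\mu_{k-1}(dx)\,P\hat f_k(x,Z_i).$$
Lemma 1 and (8) allow us to replace $S_k$ by $\pi_1$ and $\hat f_k$ by $\hat f$. By (1), (4), (8) and Lemma 2,
$$\sup_z\Big|\int_{E_j}(\mu_{k-1}-\pi_2)(dx)\,P\hat f(x,z)\Big|\prec n^{-1/2}.$$
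Comparison with (3) gives $\max_i|\bar H_i-H(Z_i)|\prec n^{-1/2}$. Applying Lemma 1 to the ring averages gives $\max_i|(\Pi\bar H)_i-G(Z_i)|\prec n^{-1/2}$. The same holds for $\bar H'$. Therefore
$$\frac1m\bar H^\top\mathsf B\bar H'=\frac1m\sum_{|i-i'|\le L}G(Z_i)G(Z_{i'})+O_\prec(n^{-1/2}).$$
By (A2), the first term on the right has mean $\gamma^2+O(L^2/n)$. Its variance is $O(L^3/n)$, by the argument for (9) applied to the feeding chain.

It remains to control $e=\hat H-\bar H$ and $e'=\hat H'-\bar H'$. For a unit vector $y\in\mathbb R^m$, the $k$th term of $y^\top\hat H$ is bounded by $CL$. Its second moment given the feeding chain is at most $CL^2/n$. By (9), the conditional covariance matrices of $e$ and $e'$ have operator norm at most $CL^3$.

The two vectors use stretches of the target chain at least $L$ steps apart. Their joint conditional law is therefore within $(1-\phi)^L$ of the product of its marginals in total variation, and this error is negligible. Under the product law,
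$$\mathbb E^Z(e^\top\mathsf Be')^2\le CmL^8,\qquad\mathbb E^Z(e^\top\mathsf B\bar H')^2+\mathbb E^Z(\bar H^\top\mathsf Be')^2\le CmL^7,$$
since the coordinates of $\bar H$ and $\bar H'$ are $O(L)$. Dividing by $m^2$ completes the proof. ∎

***Remark 3.*** *The lower bounds concern the output of a single run. They do not cover independent replications of both chains, or further simulation from the mutation kernel. We have not determined the minimax risk with several feeding chains, or for reversible kernels when both chains are observed.*
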